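# How heterogeneous can glassy melting be?

Claude

*Autonomous unpublished manuscript*

### *A diffusive bound on the Nishimori line, and two models that reach it up to logarithms*

**Abstract.** On the Nishimori line, the ferromagnetic susceptibility of the melting process equals the four-point susceptibility $\chi_4$ of the equilibrium dynamics. We determine how fast it can grow. For finite-range models on $\mathbb Z^d$ with local, bounded, gauge invariant rates obeying detailed balance, we prove that dynamical correlations extend at most over a distance of order $\sqrt t$. Hence $T\chi_4(t)\le C(1+t)^{d/2}$, uniformly in the temperature $T$, whereas melting off the line can reach $t^d$. The exponent $d/2$ is optimal. As $T\to0$, the susceptibility reaches $\tau^{d/2}$ up to powers of $\log\tau$, where $\tau$ is the melting time, in two examples. One is a translation invariant three-dimensional lattice gas with kinetic constraints, in which one species of spins is observed. The other is a $\pm J$ multi-spin model with heat-bath dynamics, on a non-periodic lattice in any dimension $d\ge2$.

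---

The relaxation of a glass former is spatially heterogeneous. The number of degrees of freedom that relax together is usually measured by the four-point susceptibility $\chi_4(t)$, and theories of the glass transition differ in how its peak depends on the relaxation time $\tau$ [5]. Activated scenarios give a power of $\log\tau$. Freely diffusing defects in three dimensions give a peak proportional to $\tau$. How large can the peak be in equilibrium? Can it be much larger than $\tau$?

Krzakala and Zdeborová [1] placed this question in a new setting. Building on the gauge theory of Nishimori and Ozeki [3,4], they described equilibrium glassy dynamics on the Nishimori line as the melting of a fully ordered configuration. The susceptibility $\chi_4$ then becomes the variance of the magnetization during melting, which they interpreted as the volume reached by growing droplets. They had observed a peak of order $\tau$ in a pure two-dimensional model [2]. On the Nishimori line in three dimensions they measured about $\tau^{0.2}$, and argued that the pinning of interfaces makes the growth asymptotically logarithmic.

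The only general upper bound on $\chi_4$ that we know comes from the finite speed of propagation and is of order $t^d$. The same ballistic argument underlies the inequality $\tau\gtrsim\xi$ of Montanari and Semerjian for the point-to-set length $\xi$; they suggested $\xi^2$ as the limit of possible improvements [7]. Diffusive bounds are known between static correlations and the spectral gap [9,10]. They do not control $\chi_4$, and in a disordered system the gap may vanish while $\tau$ stays finite.

We prove three results.

1. On the Nishimori line, for local dynamics with bounded rates and detailed balance, the dynamical correlation length at time $t$ is at most of order $\sqrt t$. The susceptibility is thus at most of order $t^{d/2}$. No assumption is made on static correlations.
2. In a translation invariant, kinetically constrained lattice gas in $d=3$, the peak for one species of spins lies between $\tau^{3/2}/\log^2\tau$ and $\tau^{3/2}$, up to constants, as $T\to0$.
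3. In every $d\ge2$ there is a non-periodic lattice on which the $\pm J$ model with heat-bath dynamics reaches $\tau^{d/2}$, up to powers of $\log\tau$, as $T\to0$ along the Nishimori line.

Both examples have Arrhenius relaxation times, up to logarithms. They do not decide what happens near a first order transition at positive temperature.

The paper is organized as follows. Section I proves the upper bound. Section II treats the lattice gas and section III the heat-bath model. The last section discusses what remains open.

## I. WHEN MELTING IS AT MOST DIFFUSIVE

### A. Melting on the Nishimori line

Consider finitely many Ising spins placed on $\mathbb Z^d$ or on a torus, with at most $n_0$ spins per point. Distances are measured in the maximum norm. The Hamiltonian is
$$
\mathcal H=-\sum_e K_eJ_eS_e,\qquad S_e=\prod_{i\in e}S_i ,
$$
where the sets $e$ have diameter at most $r$ and the strengths $K_e\ge0$ are fixed. On the Nishimori line the signs $J_e$ are independent, with probabilities proportional to $e^{\beta K_eJ_e}$. We write $\eta_e=(1-J_eS_e)/2$, and say that $e$ carries a *defect* when $\eta_e=1$.

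Each point $y$ has a Poisson clock of rate $\gamma$. When it rings, a random set of spins within distance $r$ of $y$ is flipped. The probabilities depend only on the $\eta_e$ with $e$ inside this ball, and they satisfy detailed balance. We call such a dynamics *admissible*. Heat-bath and Metropolis dynamics are admissible, and kinetic constraints are allowed.

The melting process starts from $S_i=1$ for all $i$. Let $\{\cdot\}$ denote the average over the dynamics and $[\cdot]$ the average over the disorder. With all spins taken at time $t$, define
$$
m_i=[\{S_i\}],\qquad m_{ij}=[\{S_iS_j\}],\qquad
G_{ij}=m_{ij}-[\{S_i\}\{S_j\}],\qquad \bar G_{ij}=m_{ij}-m_im_j .
$$
For a set $U$ of observed spins, let
$$
m=\frac1{|U|}\sum_{i\in U}m_i,\qquad
\chi=\frac1{|U|}\sum_{i,j\in U}G_{ij},\qquad
\bar\chi=\frac1{|U|}\sum_{i,j\in U}\bar G_{ij}.
$$
The melting time $\tau$ is defined by $m(\tau)=1/e$.

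The susceptibility $\chi_F=\chi_4$ of [1] is $\beta\chi$. It is the isoconfigurational susceptibility [6], in which only the dynamical noise fluctuates. The full susceptibility $\bar\chi$ also contains the fluctuations of the disorder, so $0\le\chi\le\bar\chi$.

We use the mapping of [1,4] in the following form. Take $\omega=(S,\eta)$ as the state. Let $\pi$ be the measure under which $S$ is uniform and the $\eta_e$ are independent of $S$ and of each other, with the law of $(1-J_e)/2$. In the variables $(S,J)$ we have $\pi\propto e^{-\beta\mathcal H}$, so the generator $L$ is self-adjoint and non-positive in $L^2(\pi)$.

The rates depend only on $\eta$. Hence, in the process started from $\pi$, the overlaps $S_i(0)S_i(t)$ evolve as the spins of the melting process with disorder $\eta(0)$. With $P_t=e^{tL}$ this gives
$$
m_i=\pi(S_i\,P_tS_i),\qquad m_{ij}=\pi\big(S_iS_j\,P_t(S_iS_j)\big),\qquad
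[\{S_i\}\{S_j\}]=\pi(S_iS_j\,P_tS_i\,P_tS_j). \tag{1}
$$
In particular, $m_i$ and $m_{ij}$ are non-negative and non-increasing in time.

### B. The bound

Let $m_i^R$ be the disorder average of the equilibrium magnetization at $i$ when all spins farther than $R$ from $i$ are fixed to $+1$. On the Nishimori line this is the point-to-set correlation [1].

**Theorem 1.** *There is a constant $C$, depending only on $d,r,\gamma,n_0$, such that the following holds for every admissible dynamics at every point of the Nishimori line. For $R\ge1$ put*
$$
\Delta(R,t)=C\exp\Big(-\frac{R^2}{C(t+R)}\Big).
$$

*(i) If $i$ and $j$ are at distance $R$, then $|G_{ij}(t)|$ and $|\bar G_{ij}(t)|$ are at most $\Delta(R,t)$. Moreover*
$$
\chi(t)\le\bar\chi(t)\le C(1+t)^{d/2}. \tag{2}
$$

*(ii) Suppose that $m_i(t)\le A(\tau_0/t)^p$ for all $i\in U$ and $t\ge\tau_0$, where $\tau_0\ge1$ and $p>d/4$. Then $\sup_t\bar\chi(t)\le C'\tau_0^{d/2}$, where $C'$ also depends on $A$ and $p$.*

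*(iii) For all $t$, $m_i^R\le m_i(t)+\Delta(R,t)$.*

Part (ii) bounds the peak over all times. It applies, for instance, to stretched exponential relaxation. Part (iii) says that the point-to-set length is at most of the order of the square root of the local relaxation time.

### C. From a ballistic to a diffusive cone

By (1), the observables of the melting process are bounded for complex times. This turns a ballistic estimate into a diffusive one. The principle is the one behind the Gaussian heat kernel bounds of Carne [11] and of Coulhon and Sikora [12], and behind [9]. Here we apply it to connected four-point functions.

**Lemma.** *Let $F$ be an entire function with $|F|\le1$ for $\operatorname{Re}z\ge0$ and $|F|\le\delta\le1$ on $[0,s]$. Then $|F(t)|\le\delta^{2s/(\pi t)}$ for real $t\ge s$.*

*Proof.* The map $z\mapsto\sqrt{z^2-s^2}$ sends the right half-plane, slit along $[0,s]$, conformally onto the right half-plane. The two sides of the slit go to the segment $[-is,is]$. The harmonic measure of the slit seen from $t$ is therefore $\frac2\pi\arcsin(s/t)\ge 2s/(\pi t)$. The claim follows because $\log|F|$ is subharmonic and bounded above. ∎

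*Proof of Theorem 1.* We first recall the finite speed of propagation. We may assume $R>4r$.

Suppose that $S_i(s)$ is affected by a clock farther than $R/4$ from $i$. Then there is a time-ordered sequence of $n=\lceil R/8r\rceil$ rings that ends within distance $r$ of $i$, with consecutive rings at distance at most $2r$. The expected number of such sequences is at most $((4r+1)^d\gamma s)^n/n!$. So there is $a>0$ such that, for $s\le aR$, this event has probability at most $e^{-aR}$.

Outside this event, $S_i(s)$ agrees with the value obtained by running only the clocks within distance $R/4$. That value involves only couplings at distance less than $R/2$ from $i$. The values so obtained for $i$ and $j$ are independent, both at fixed disorder and when the disorder is averaged. Therefore
$$
|G_{ij}(s)|,\ |\bar G_{ij}(s)|\le 8e^{-aR}\qquad (0\le s\le aR). \tag{3}
$$

Now replace $t$ by a complex number $z$ in (1). For $\operatorname{Re}z\ge0$ the operator $P_z$ is a contraction of $L^2(\pi)$. By the Cauchy–Schwarz inequality, all three expressions in (1) have modulus at most one. The lemma thus applies to $G_{ij}/2$ and $\bar G_{ij}/2$, with $s=aR$ and $\delta=\min(1,4e^{-aR})$. It gives the bound $8\exp(-2a^2R^2/\pi t)$ for $t\ge aR$. Together with (3) this proves the pointwise bound in (i), and summing over $j$ gives (2).

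For (ii), the pairs with $R\le\sqrt{\tau_0}$ contribute at most $C\tau_0^{d/2}$. For the other pairs, set $y=R/\sqrt{\tau_0}$ and $s=\tau_0y^{2-\theta}$, where $\theta\in(0,1)$ satisfies $2p(2-\theta)>d$. If $t\le s$, then $\bar G_{ij}(t)\le\Delta(R,s)$. If $t>s$, then
$$
\bar G_{ij}(t)\le m_{ij}(t)\le m_{ij}(s)\le \Delta(R,s)+m_i(s)m_j(s).
$$
In both cases $\bar G_{ij}(t)\le Ce^{-y^\theta/2C}+A^2y^{-2p(2-\theta)}$. The sum over $j$ is at most $C'\tau_0^{d/2}$.

For (iii), let $P^R_t$ be the dynamics in which every move that would flip a spin farther than $R$ from $i$ is suppressed. It is still reversible for $\pi$. The function $\pi(S_iP^R_zS_i)-m_i(z)$ is bounded by $2$ in the half-plane and satisfies (3), so it is at most $\Delta(R,t)$ at $z=t$.

Let $h$ be the conditional expectation of $S_i$ given $J$ and the frozen spins. It is invariant under $P_t^R$, and $P_t^R$ is a positive operator. Hence $\pi(S_iP^R_tS_i)\ge\pi(h^2)=\pi(S_ih)$. By gauge invariance the last quantity is $m_i^R$. ∎

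These estimates are uniform in the volume. They pass to infinite-volume limits taken at fixed $t$, and the proof of (ii) applies directly to such limits.

### D. Melting off the line can be ballistic

Theorem 1 fails for general couplings, because of the classical mechanism of nucleation and growth [15]. Take the nearest-neighbour ferromagnet on a large torus in the field $-(2d-1)$, with heat-bath dynamics and $\beta$ large.

Apart from exceptional rings, which occur at a rate of order $e^{-2\beta}$, an updated spin becomes negative exactly when it has a negative neighbour. Let $t=e^{2\beta/(d+1)}$ and let $\Lambda$ be a box of side $t/8d$. The backward light cone of $\Lambda$ contains of order one exceptional rings.

With probability bounded below there is none, and $\Lambda$ is positive at time $t$. With probability bounded below there is exactly one, it reverses a spin of $\Lambda$ before time $t/2$, and a neighbour follows before that spin is updated again. The negative cluster then grows at unit rate along every bond and covers $\Lambda$ by time $t$ with high probability.

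The variance of the total spin in $\Lambda$ is thus of order $t^{2d}$. All covariances are non-negative by Harris' inequality for attractive systems ([8], Theorem II.2.14). Hence $\chi(t)\ge t^d/C$.

## II. REACHING THE BOUND IN A HOMOGENEOUS THREE-DIMENSIONAL MODEL

A diffusing defect visits at most of order $t$ sites in time $t$. To reach $t^{3/2}$, its effect has to be amplified by other defects. From now on
$$
c=e^{-2\beta},
$$
and $C$ denotes constants that depend only on $d$ and may change from line to line.

### A. A lattice gas with two kinds of particles

Each site $x$ of $\mathbb Z^3$ carries six bits:

- an occupation number $A_x$ for particles called *scouts*, and a *switch* $w_x$;
- an occupation number $B_x$ for particles called *carriers*, and a *label* $v_x$;
- a *mark* $a_x$ and an observed bit $b_x$, both attached to the vertical link from $x$ to $x+e_3$, which we call link $x$.

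In equilibrium all bits are independent. Scouts have density $\rho_A=c^3/(1+c^3)$, carriers have density $\rho_B=c/(1+c)$, and the other bits are fair. Put $\ell=\lceil1/c\rceil$. There are four moves, with additions taken modulo 2.

1. At rate 1, each horizontal link exchanges the pairs $(A,w)$ at its ends.
2. At rate $\ell^{-2}$, each switch flips.
3. At rate 1, the mark $a_x$ is replaced by a fresh fair bit, provided $A_x=w_x=1$.
4. At rate 1, each vertical link $x$ exchanges the pairs $(B,v)$ at its ends and adds $a_x$ to both labels. It also adds to $b_x$ the values of $B_xv_x$ before and after the exchange.

Thus a carrier crossing link $x$ adds to $b_x$ the label that it has at the lower end. Moves 1, 2 and 4 are involutions that preserve the product measure, and move 3 is a constrained heat-bath step. Detailed balance therefore holds.

This is a model of section I. Each bit is the variable $\eta_e$ of a one-spin interaction, with $K_e=3$ for scouts, $1$ for carriers and $0$ otherwise. We observe the spins associated with the bits $b_x$, that is $S_x(t)=(-1)^{b_x(t)-b_x(0)}$. All quantities are limits over large tori at fixed $t$.

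**Theorem 2.** *For large $\beta$ this model satisfies $e^{4\beta}/C\le\tau\le Ce^{4\beta}$ and*
$$
\frac{\tau^{3/2}}{C\log^2\tau}\le\sup_t\chi(t)\le\sup_t\bar\chi(t)\le C\tau^{3/2}.
$$

As long as the marks do not change, a carrier that retraces its steps undoes its own flips. An active scout spoils this cancellation on about $\ell^2/\log\ell$ vertical lines, and each line contributes about $\ell$ spins. We now make this precise.

### B. The melting time

The exchanges in moves 1 and 4 define paths, each of which is a simple random walk. The particles follow the paths on which they start.

Condition on all clocks and on the initial values of $A,B,w$. What remains random is the initial labels, the initial marks and the fresh marks, and these are independent fair bits. The increment $b_x(t)-b_x(0)$ is a linear form in them. Let $Z_x$ be the event that this form vanishes identically. The conditional mean of $S_x(t)$ is the indicator of $Z_x$, so $m(t)=\mathbb P(Z_x)$.

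Let $N_t$ be the number of vertical paths that cross link $x$ by time $t$. Let $N'_t$ be the number that start below it and end above it. Both have mean of order $\sqrt t$ for $t\ge1$.

The form vanishes if no carrier crosses link $x$. It does not vanish if some carrier crosses an odd number of times, because it then contains the initial label of that carrier. Hence
$$
1-\rho_B\,\mathbb EN_t\le m(t)\le\mathbb E(1-\rho_B)^{N'_t}\le e^{-\rho_B\mathbb EN'_t}. \tag{4}
$$
The last step uses the correlation inequality for symmetric exclusion ([8], Proposition VIII.1.7). It states that, from a deterministic initial state, the probability that finitely many given sites are all empty is at most the product of the individual probabilities. We apply it to the exclusion process $\zeta$ formed by the paths that start below the link, after expanding $\prod_y\big((1-\rho_B)+\rho_B(1-\zeta_y)\big)$ over the sites $y$ above it.

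By (4), $\tau$ is of order $\ell^2$, and $m(t)\le\exp(-\sqrt{t/\tau}/C)$ for $t\ge\tau$. Theorem 1(ii) now gives the upper bound in Theorem 2.

### C. The effect of a single switch

Fix $t=3\ell^2$ and work on a torus with $N$ sites. The switches carried by the different horizontal paths are independent two-state chains, and they are independent of the paths. For the path starting at $y$, consider two events:

- $E_0$: its switch is $0$ throughout $[0,t]$;
- $E_1$: its switch is $0$ at time $0$ and $1$ throughout $[\ell^2,t]$.

Their probabilities $q_0,q_1$ are positive and do not depend on $\ell$. Put
$$
W_y=A_y(0)\Big(\frac{\mathbf 1_{E_0}}{q_0}-\frac{\mathbf 1_{E_1}}{q_1}\Big),\qquad W=\sum_yW_y .
$$
Given the initial state, the $W_y$ are independent and centred. In particular $\mathbb EW^2\le C\rho_AN$.

Deleting one refreshment of a mark replaces, in the linear form, the fresh bit by the previous value of that mark. A form that vanishes identically still vanishes after this substitution. Couple $E_0$ and $E_1$ by keeping all other randomness the same. The scout refreshes no mark under $E_0$, so if $Z_x$ holds under $E_1$, it holds under $E_0$. Consequently
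$$
\mathbb E\big(S_x(t)W_y\big)=\rho_A\,I(x-y),
$$
where $I(x)\ge0$ is the probability, given a scout at the origin, that $Z_x$ holds under $E_0$ and fails under $E_1$. The Cauchy–Schwarz inequality gives
$$
\chi(t)\ge\frac{\big(\mathbb E\,W\sum_xS_x(t)\big)^2}{N\,\mathbb EW^2}\ge\frac{\rho_A}C\Big(\sum_xI(x)\Big)^2. \tag{5}
$$

It remains to bound $I$ from below in the limit of a large torus. Let $x=(x_1,x_2,-h)$ with $|x_1|,|x_2|\le\ell$ and $1\le h\le\ell$, and let $x^0=(x_1,x_2,0)$. Consider three events.

(a) Exactly one carrier crosses link $x$ during $[0,t]$. It starts and ends at heights in $[-3\ell,-2\ell]$, stays in $[-4\ell,4\ell]$, and is above link $x^0$ throughout $[\ell^2,2\ell^2]$.

(b) At some time in $[\ell^2,2\ell^2]$, the scout from the origin is at $x^0$ when the clock of move 3 rings there.

(c) No other scout visits the segment $\{(x_1,x_2,z):|z|\le4\ell\}$ during $[0,t]$.

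Suppose that all three occur. Under $E_0$ no mark on the segment changes. The carrier then has the same label at every visit to the lower end of link $x$, and it crosses this link an even number of times. So $Z_x$ holds.

Under $E_1$ the mark at $x^0$ is refreshed while the carrier is above it. Give the value $1$ to this fresh bit and to all later fresh bits at $x^0$, and the value $0$ to all other variables. Before the refreshment the label is $0$. Afterwards it is $1$ whenever the carrier is below link $x^0$, and the carrier crosses link $x$ an odd number of times. The form takes the value $1$, so $Z_x$ fails.

We now estimate the probabilities. Let $n\le\ell+1$ be the number of vertical paths whose trajectory is as in (a). By the invariance principle, $\mathbb En\ge\ell/C$. For a large constant $D$, Markov's inequality gives
$$
\mathbb P(\mathrm a)=\mathbb E\big(n\rho_B(1-\rho_B)^{N_t-1}\big)
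\ge\rho_B(1-\rho_B)^{D\ell}\big(\mathbb En-(\ell+1)\mathbb P(N_t>D\ell)\big)\ge\frac1C .
$$

By the local limit theorem in the plane, the number of rings that realize (b) has mean at least $1/C$ and second moment at most $C\log\ell$. Thus $\mathbb P(\mathrm b)\ge1/(C\log\ell)$.

The number of horizontal paths that visit the segment in (c) is at most $8\ell+1$ plus the number of rings on the adjacent horizontal links. This is at most $C\ell^3$, except with probability $O(\ell^{-3})$. Each of the other paths carries a scout independently with probability $\rho_A\le C\ell^{-3}$. Hence (b) and (c) hold together with probability at least $1/(C\log\ell)$. They are independent of (a).

We conclude that $I(x)\ge1/(C\log\ell)$ for at least $\ell^3$ sites $x$. Then (5) gives $\chi(3\ell^2)\ge\ell^3/(C\log^2\ell)$, which proves Theorem 2. ∎

## III. REACHING THE BOUND WITH HEAT-BATH DYNAMICS

We now return to the couplings and the dynamics used in [1]. All $K_e$ equal $1$, each spin is updated at rate 1 by the heat-bath rule, and all spins are observed. The amplification must now come from the geometry.

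**Theorem 3.** *For every $d\ge2$ there is a non-periodic arrangement of interactions on $\mathbb Z^d$, independent of the temperature, with the following properties. The range and the number of spins per point are bounded, and each interaction involves at most four spins. On the Nishimori line, for all large $\beta$,*
$$
e^{4\beta}/C\le\tau\le C\beta e^{4\beta},
$$
*and there is a time $t_*\le C\tau\log\log\tau$ at which*
$$
\chi(t_*)\ge\frac{\tau^{d/2}}{C(\log\tau)^{2d+5}} .
$$

### A. A comb of Ising chains

A *chain* of size $\ell$ has sites $x\in\mathbb Z/2\ell\mathbb Z$, represented by $-\ell<x\le\ell$. For $1\le b\le\ell$, the *right* bond $b$ joins $b-1$ and $b$, and the *left* bond $-b$ joins $1-b$ and $-b$. We call site $0$ the *gate*.

A *comb* is a tree of chains with levels $0,\dots,d$.

- There is one chain of level $0$. It has one child, attached at its site $1$.
- Each chain of level $1,\dots,d-1$ has one child attached at each of its sites $1,\dots,\ell-1$.
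- The $(\ell-1)^{d-1}$ chains of level $d$ are the *leaves*.

In a chain that is not a leaf, site $\ell$ is *pinned* and has no spin. Every other site $x$ of a chain $\Gamma$ carries a spin $S^\Gamma_x$. Define
$$
\varphi^\Gamma_x=\begin{cases}
S^\Gamma_x\,S^{\Gamma'}_0&\text{if the child $\Gamma'$ is attached at $x$},\\
1&\text{if $x$ is pinned},\\
S^\Gamma_x&\text{otherwise},
\end{cases}
\qquad
\mathcal H=-\sum_\Gamma\sum_xJ^\Gamma_{x,x+1}\,\varphi^\Gamma_x\varphi^\Gamma_{x+1}.
$$
The change of variables $S\to\varphi$ is a bijection, so the chains are independent in equilibrium. They are coupled by the dynamics. Flipping the gate spin of a child reverses its own $\varphi_0$ and also the variable $\varphi_x$ of the parent to which it is attached. Every other flip reverses a single $\varphi$.

The parity of the number of defects on each chain is conserved. A frustrated chain typically carries one defect, which performs a random walk. At levels $1,\dots,d$, it crosses the gate at no cost in energy only when the defect of the parent is next to the point of attachment. This requires the parent's defect to be in the right half. Each level therefore releases the next one, as in hierarchically constrained models [13].

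To embed the comb, index a chain of level $j\ge1$ by its successive points of attachment $(x_1,\dots,x_{j-1})$. Place its site $x$ at $(x_1,\dots,x_{j-1},|x|,0,\dots,0)$, and place level $0$ on top of level $1$. The comb fits in a cube of side $\ell+1$, with bounded range and at most $2(d+1)$ spins per point. It has of order $\ell^d$ spins, of which a fraction $O(1/\ell)$ lies outside the leaves.

We use the sizes $\ell=2^n$ with $n\ge n_1$, where $n_1$ is large enough for this fraction to be below $1/10$. Cut $\mathbb Z^d$ into parallel slabs of thicknesses $2^n+1$, and tile each slab with disjoint combs of the corresponding size. Order the slabs so that those of type $n$ have an asymptotic volume fraction proportional to $n^{-2}$. This can be done by concatenating finite sequences with increasingly accurate proportions, each repeated sufficiently often.

The combs do not interact. In the thermodynamic limit,
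$$
m=\sum_n\alpha_nm^{(n)},\qquad \chi=\sum_n\alpha_n\chi^{(n)},\qquad \sum_n\alpha_n=1,\qquad \alpha_n\ge\frac1{Cn^2}, \tag{6}
$$
where $m^{(n)}$ and $\chi^{(n)}$ refer to one comb. The bound (2) justifies the limit.

Given $\beta$, let $\ell_\beta$ be the largest power of two with $\ell^2c^2\log\ell\le\delta_0$, where the small constant $\delta_0$ will be fixed below. Put $\varepsilon=c\,\ell_\beta$. Then $\log\ell_\beta$ and $\varepsilon^{-2}$ are both of order $\beta$.

We need three elementary tools. The first is the Dirichlet form $\mathcal E(f,g)=-\pi(fLg)=\sum_k\mathcal E_k(f,g)$. Here $\mathcal E_k$ is the sum of $\nabla f\,\nabla g$ over the edges $\{\omega,\omega'\}$ given by a flip of spin $k$, weighted by the conductance
$$
\frac{\pi(\omega)\pi(\omega')}{\pi(\omega)+\pi(\omega')}.
$$
This conductance lies between $\frac12\min(\pi(\omega),\pi(\omega'))$ and $\min(\pi(\omega),\pi(\omega'))$.

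The second is the resolvent $u_i=z(z-L)^{-1}S_i$, for $z>0$. It satisfies
$$
|u_i|\le1,\qquad \mathcal E(u_i,g)=z\,\pi\big((S_i-u_i)g\big),\qquad \mathcal E(u_i,u_i)\le z. \tag{7}
$$
These relations also hold when $\pi$ is conditioned on a conserved event. Since the rates depend only on $\eta$, the function $u_i$ is $S_i$ times a function of $\eta$. If $i$ belongs to a leaf, $u_i$ is therefore odd under the reversal of all the $\varphi$ of that leaf.

The third concerns a function $f$ on a rectangle of $\mathbb Z^2$ with sides between $\ell$ and $2\ell$. If $\bar f$ is its mean, then at every point $p$
$$
|f(p)-\bar f|^2\le C\log\ell\sum_{\rm edges}(\nabla f)^2. \tag{8}
$$
To see this, expand $f$ in normalized cosine modes. They are bounded by $2/\ell$, and the mode with index $q$ has eigenvalue at least $|q|^2/C\ell^2$. Then use Cauchy–Schwarz and $\sum_{q\neq0}|q|^{-2}\le C\log\ell$.

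### B. The melting time

Let $i$ be a spin of a leaf in a comb of size $\ell\le\ell_\beta$.

The gate of any child belongs to four interactions, and at one end of each of its flips at least two of them carry defects. Its mean flip rate in equilibrium is thus
$$
\Phi\le Cc^2. \tag{9}
$$
If the leaf has no defect at times $0$ and $t$, and its gate has not flipped in between, then $S_i(t)=S_i(0)$. Hence
$$
m_i(t)\ge1-C\varepsilon-Cc^2t. \tag{10}
$$

For the converse, let $\omega$ have no defect on the leaf or on its parent. Let $\bar\omega$ be obtained by reversing the $\varphi$ of the leaf. We join the two states as follows.

Flip the parent's spin at the point of attachment, and then flip the gate. The leaf now has defects on the bonds $\pm1$, and the parent has none. The states with defects on a right bond $b$ and a left bond $-b'$ form a square $1\le b,b'\le\ell$. From its corner $(\ell,\ell)$, flipping site $\ell$ leads to $\bar\omega$.

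All these edges have conductance at least $c^2\pi(\omega)/2$, and each is used for at most two states $\omega$. Apply (8) on the square, use $u_i(\bar\omega)=-u_i(\omega)$, and sum over $\omega$. The states left out have probability at most $C\varepsilon$, so
$$
\pi(u_i^2)\le C\varepsilon+Cc^{-2}\log\ell\;\mathcal E(u_i,u_i)\le C\varepsilon+C\beta c^{-2}z .
$$
By the spectral theorem, $m_i(1/z)\le\pi(S_iu_i)\le\pi(u_i^2)^{1/2}$. Thus $m_i(C\beta c^{-2})\le1/10$ for a suitable $C$ and large $\beta$.

The combs with $\ell>\ell_\beta$ have vanishing total weight in (6) as $\beta\to\infty$. Spins outside the leaves have weight at most $1/10$, and all $m_i$ lie in $[0,1]$. Together with (10), this proves the bounds on $\tau$ in Theorem 3.

### C. Fluctuations from the response to one clock

From now on we consider one comb of size $\ell=\ell_\beta$. Let $k$ be the gate of its chain of level $1$. Start the process from $\pi$, put $M(t)=\sum_iS_i(0)S_i(t)$, and let $V(t)$ be the mean conditional variance of $M(t)$ given the initial state.

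Multiply the rate of the clock of $k$ by $1+\theta$. The derivative at $\theta=0$ of the likelihood ratio of a trajectory is the martingale $W_t$, equal to the number of flips of $k$ minus the time integral of its flip rate. It is centred given the initial state, and $\mathbb EW_t^2=t\Phi$. Therefore
$$
|\partial_\theta\mathbb EM(t)|=|\mathbb E\,M(t)W_t|\le\sqrt{t\,\Phi\,V(t)} .
$$
This is the Cramér–Rao argument used for kinetic uncertainty relations [14].

Differentiating the resolvent shows that the Laplace transform of $\partial_\theta\mathbb EM(t)$ equals $-z^{-2}\sum_i\mathcal E_k(u_i,u_i)$. It follows that
$$
\sum_i\mathcal E_k(u_i,u_i)\le\sqrt{z\Phi}\int_0^\infty e^{-s}\sqrt{s\,V(s/z)}\;ds. \tag{11}
$$
Every spin and every configuration contributes to the left side with the same sign. We may thus keep only those that we can control.

### D. The current through the first gate

We now prove that, for $z=Dc^2$ with a suitable constant $D$,
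$$
\mathcal E_k(u_i,u_i)\ge c^2\varepsilon^{d+3}/C \tag{12}
$$
whenever $i$ is a site $x$ of a leaf with $1\le x\le\ell/2$.

Let $\Gamma_0,\dots,\Gamma_d$ be the line of chains ending at this leaf. Let $\nu$ be $\pi$ conditioned on each of them having an odd number of defects. This event is conserved. For one chain it has probability at least $\varepsilon$, when $\beta$ is large. Let $\mathcal E^\nu$ be the Dirichlet form of $\nu$, and write $u=u_i$. Then $\mathcal E_k(u,u)\ge\varepsilon^{d+1}\mathcal E^\nu_k(u,u)$.

*Step 1: the spin relaxes under $\nu$.* We claim that
$$
\nu(u^2)\le C\varepsilon^2+Cz\,\ell^2\log\ell. \tag{13}
$$

With $\nu$-probability at least $1-C\varepsilon^2$, each $\Gamma_j$ has exactly one defect. Restrict to this event, and fix $J$ and the $\varphi$ of all other chains. The remaining states are equally likely, and the moves between them have rate $1/2$. Call $\mathcal D$ the Dirichlet form of $u$ for this restricted process.

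Without the gate moves of $\Gamma_1,\dots,\Gamma_d$, the states of each chain split as follows:

- $\Gamma_0$ gives one path of $2\ell$ states;
- each of $\Gamma_1,\dots,\Gamma_{d-1}$ gives two paths of $\ell$ states, with the defect on the left or on the right;
- the leaf gives two paths of $2\ell$ states, exchanged by the reversal of its $\varphi$.

The restricted space thus consists of $2^d$ blocks of equal size, each a product of paths. Within each block the variance of $u$ is at most $C\ell^2\mathcal D$.

Consider two blocks that differ only in the path of $\Gamma_j$. Suppose that $j=1$, or that the defect of $\Gamma_{j-1}$ is on the right. The gate of $\Gamma_j$ then joins the two blocks, at fixed positions of the defects of $\Gamma_{j-1}$ and $\Gamma_j$ and for all values of the other coordinates.

Average $u$ over these other coordinates. In each block we obtain a function on a rectangle. By Jensen's inequality, the sum of its squared gradients is at most $C\ell^2\mathcal D$, and so is the squared difference across the gate. By (8), the squared difference between the means of the two blocks is at most $C\ell^2\log\ell\;\mathcal D$.

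These junctions connect all the blocks. Indeed, one can move the defects of $\Gamma_1,\dots,\Gamma_{d-1}$ to the right in this order, and then choose the path of the leaf. The variance of $u$ on the restricted space is therefore at most $C\ell^2\log\ell\;\mathcal D$. Its mean there is zero, because $u$ is odd. Averaging over what was fixed and using (7) gives (13).

*Step 2: a function that is almost conserved without $k$.* Let $O$ be the event that each of $\Gamma_1,\dots,\Gamma_{d-1}$ has an even number of defects on its right bonds. By symmetry, $\nu(O)=2^{1-d}$. With $\eta_1,\dots,\eta_x$ the variables of the first right bonds of the leaf, define
$$
g=S_i\,(-1)^{\eta_1+\dots+\eta_x}\,\mathbf 1_O .
$$
The sum in the exponent is odd with probability at most $1/4+C\varepsilon^2$, independently of $O$. So for large $\beta$,
$$
\nu(S_ig)\ge2^{1-d}/3. \tag{14}
$$

The sign in front of $\mathbf 1_O$ changes only when the gate of the leaf flips. The parity of the right half of $\Gamma_j$, for $1\le j<d$, changes only when the gate of $\Gamma_j$ flips. Thus only the gates of $\Gamma_1,\dots,\Gamma_d$ can change $g$.

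A flip of the gate of $\Gamma_j$ acts on two bonds of $\Gamma_j$ and on two right bonds of $\Gamma_{j-1}$. We sort the corresponding edges into two kinds.

- At one end of the edge, one of the two pairs of bonds carries two defects. Under $\nu$, a given pair does so with probability at most $c^2$. These edges have total conductance at most $2c^2$.
- At both ends, each pair carries exactly one defect. For a given pair this has probability at most $2c/\varepsilon=2/\ell$. These edges have total conductance at most $4/\ell^2$.

Taking $j=1$, we get
$$
\mathcal E^\nu_k(g,g)\le C/\ell^2. \tag{15}
$$

For $j\ge2$ there is a better bound. The function $g$ vanishes at both ends of the edge unless the right half of $\Gamma_{j-1}$ has an even number of defects. On an edge of the second kind, $\Gamma_{j-1}$ must then carry a further defect on the right and one on the left. The probability of this configuration of $\Gamma_{j-1}$ is at most $2c\,\varepsilon^2/\varepsilon=2\varepsilon^2/\ell$.

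The edges on which the gate of $\Gamma_j$ changes $g$ therefore have total conductance at most $2c^2+4\varepsilon^2/\ell^2=6c^2$. Since $|u|,|g|\le1$,
$$
|\mathcal E^\nu(u,g)-\mathcal E^\nu_k(u,g)|\le24\,d\,c^2. \tag{16}
$$

*Step 3: the relaxation passes through $k$.* Choose $D$ so that $2^{1-d}D/6=24d+1$. Then choose $\delta_0$ so small that (13) gives $\nu(u^2)^{1/2}\le2^{1-d}/6$. By (7) and (14),
$$
\mathcal E^\nu(u,g)=z\,\nu\big((S_i-u)g\big)\ge2^{1-d}z/6=(24d+1)c^2 .
$$
By (16), $\mathcal E^\nu_k(u,g)\ge c^2$. The Cauchy–Schwarz inequality and (15) now give
$$
\mathcal E^\nu_k(u,u)\ge c^4\ell^2/C=c^2\varepsilon^2/C .
$$
Multiplying by $\varepsilon^{d+1}$ proves (12).

### E. The susceptibility

At least $\ell^d/C$ spins satisfy (12). Inserting this and (9) into (11), we find
$$
\int_0^\infty e^{-s}\sqrt{s\,V(s/z)}\;ds\ge\varepsilon^{d+3}\ell^d/C .
$$
We always have $V\le C\ell^{2d}$, and $\varepsilon^{-2}$ is of order $\beta$. So for a large enough constant $C_1$, the range $s>C_1\log\beta$ contributes less than half of the right side. Hence there is a time $t_*\le Cc^{-2}\log\beta$ with $V(t_*)\ge\varepsilon^{2d+6}\ell^{2d}/C$.

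The susceptibility of this comb at time $t_*$ is at least $\varepsilon^{2d+6}\ell^d/C=\varepsilon^{3d+6}c^{-d}/C$. Its weight in (6) is at least $1/C\beta^2$, and the other terms are non-negative. Therefore
$$
\chi(t_*)\ge\frac{c^{-d}}{C\,\beta^{(3d+10)/2}} .
$$
Since $c^{-2}/C\le\tau\le C\beta c^{-2}$, this proves Theorem 3. ∎

## IV. DISCUSSION

We have found how large the dynamical susceptibility can be when melting is equivalent to reversible equilibrium dynamics. Among bounds that hold uniformly in temperature, the best exponent of time is $d/2$ for every $d\ge2$. It is the same for the isoconfigurational and for the full susceptibility. We end with several comments.

**Nucleation and growth.** In ordinary melting, droplets can grow at constant speed and give a susceptibility of order $t^d$. On the Nishimori line detailed balance alone excludes this, whether or not interfaces are pinned. This is a quantitative limit to the analogy between glassy dynamics and ordinary melting.

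**Power law or logarithm?** The Nishimori condition does not by itself make $\chi_4$ grow slowly. In $d\ge3$ the susceptibility can be much larger than $\tau$, and in the comb it is the quenched frustration that supplies the mobile defects used in the proof. Our examples need $T\to0$, however. They say nothing about the five-spin model simulated in [1], and the logarithmic growth proposed there for a first order transition remains open. At fixed $T>0$ with heat-bath rates, a smaller exponent than $d/2$ might hold.

**The role of the Nishimori line.** The bounds on $G_{ij}$ and on the point-to-set function use only locality, detailed balance and an equilibrium start. The bound on the full susceptibility also uses the independence of the couplings in the melting picture. This is why it holds even at a critical point or at phase coexistence on the line.

**Homogeneous models.** The lattice gas of section II is translation invariant but has kinetic constraints. The comb has no constraints but is not periodic. We do not know whether a single periodic $\pm J$ model with heat-bath dynamics reaches the exponent $3/2$ in three dimensions, or whether a translation invariant model reaches $d/2$ for $d\ge4$.
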